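\documentclass[english,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{babel,lmodern,mathtools,amssymb,amsthm,hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\wto}{\rightharpoonup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\bfseries A short proof of existence and convergence\\
for a time-discretized quasilinear parabolic control problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent\textbf{Abstract.}
We give a short, self-contained proof of the results of Blank and Meisinger on
the optimal control of equations of anisotropic Allen--Cahn type. The domain is
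bounded and Lipschitz, in any dimension. The flux is a continuous, strongly
monotone gradient field of linear growth, the potential is $C^1$, semiconvex and
bounded from below, and the initial state has finite energy. The control is
distributed and unconstrained, and its cost is quadratic. The state equation is
well posed, and so is its implicit Euler discretization for steps below the
reciprocal of the semiconvexity constant. Both control problems have global
minimizers. As the step size tends to zero, a subsequence of the discrete
minimizers converges strongly to a time-continuous one. The proof does not
regularize the potential, passes to the limit in the nonlinear equation only
once, and takes its strong compactness from Rellich's theorem alone. It also
gives strong convergence of the gradients of the states.
\end{abstract}

\noindent\textbf{Key words.} anisotropic Allen--Cahn equation, optimal control,
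implicit Euler scheme, semiconvex potential, convergence of minimizers

\noindent\textbf{AMS subject classification.} 35K59, 49J20, 49M25, 65M12

\section{The control problem}\label{sec:intro}

A growing crystal prefers certain directions, and a model for steering its shape
has to reflect this. Phase-field models describe the crystal by an order
parameter $y$ with the energy
\[
  \E(y)\coloneqq\int_\Omega A(\nabla y)+\psi(y)\,\mathrm dx ,
\]
where $A$ encodes the anisotropy and the wells of $\psi$ mark the pure phases.
Adding a source $u$ to the $L^2$-gradient flow of $\E$ gives the equation
$\partial_ty-\nabla\cdot A'(\nabla y)+\psi'(y)=u$, with $A'$ the gradient of $A$.

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain, let
$0<T<\infty$, and put $Q\coloneqq(0,T)\times\Omega$, $H\coloneqq L^2(\Omega)$ and
$V\coloneqq H^1(\Omega)$. For $y_\Omega\in H$ and $\lambda>0$ we consider
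\begin{equation}\label{eq:cost}
  \min\ J(y,u)\coloneqq\frac12\norm{y(T)-y_\Omega}_H^2
  +\frac\lambda2\norm{u}_{L^2(Q)}^2
\end{equation}
over $u\in L^2(Q)$ and $y\in L^2(0,T;V)\cap H^1(0,T;V')$, subject to $y(0)=y_0$ and
\begin{equation}\label{eq:state}
  \int_0^T\langle\partial_ty,\eta\rangle
  +\int_Q A'(\nabla y)^T\nabla\eta+\psi'(y)\eta=\int_Qu\eta
  \qquad\forall\eta\in L^2(0,T;V).
\end{equation}
Here, and in the discrete equation below, being a solution includes that
$\psi'(y)$ times each test function is integrable. The following hypotheses hold
throughout.

\begin{assumptions}\label{assu}
The function $A\in C^1(\R^d)$ satisfies, with constants $C_A,\overline C_A>0$,
\[
  (A'(p)-A'(q))^T(p-q)\ge C_A|p-q|^2,\qquad |A'(p)|\le\overline C_A|p|
  \qquad\forall p,q\in\R^d .
\]
The potential $\psi\in C^1(\R)$ is bounded from below, and for some $C_\psi\ge0$
the function
\[
  \beta(s)\coloneqq\psi'(s)+C_\psi s
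\]
is nondecreasing. Initial states satisfy $y_0\in V$ and $\psi(y_0)\in L^1(\Omega)$.
\end{assumptions}

We read $1/C_\psi$ as $\infty$ if $C_\psi=0$. No upper bound on the growth of
$\psi$ is imposed. Blank and Meisinger \cite{BM} assume that $\psi$ is a
$C^1_{\mathrm{loc}}$-limit of certain functions $f_n\in C^2(\R)$ with
$f_n''\ge-C_\psi$. Then $\beta$ is a pointwise limit of nondecreasing functions,
so their hypotheses imply ours.

The main result of \cite{BM} is that \eqref{eq:cost}--\eqref{eq:state} has a
global minimizer, and that global minimizers of its implicit time discretization
converge to one along a subsequence. Our aim is a simpler proof of this result
(Theorem~\ref{th:main}), together with the underlying statements on existence,
uniqueness, bounds, Lipschitz continuity and convergence of the states.

The proof in \cite{BM} builds on Elliott and Sch\"atzle \cite{ES}. It solves
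variational inequalities for the potentials $f_n$ and then passes to the limit in
the nonlinear problem four times: in $n$, in the step size, and along a
minimizing sequence for each of the two control problems. Compactness in time
comes from the Aubin--Lions--Simon theorem. Three observations shorten this route.
\begin{enumerate}
\item A time step can be solved for $\psi$ itself. Its first variation is a
linear form on the bounded test functions that is bounded from below, and hence
zero. No approximate problems are needed.
\item Every term of the scheme is bounded in $L^2(Q)$. Two one-line inequalities
therefore turn convergence in $L^2(Q)$, which Rellich's theorem provides, into
convergence in $L^2(0,T;V)$ and uniformly in time in $H$.
\item The argument showing that discrete minimizers converge also produces the
time-continuous minimizer, so no separate existence proof is needed.
\end{enumerate}
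Only the limit in the step size remains. The conclusions are also slightly
stronger. The states converge strongly in $L^2(0,T;V)$, where \cite{BM} states
weak convergence. Moreover, discrete Lipschitz continuity and discrete minimizers
are obtained for steps below $1/C_\psi$ rather than $1/(1+2C_\psi)$.

The individual tools are classical; the contribution is their arrangement.
Euler--Lagrange equations for convex functionals without upper growth bounds are
studied by Degiovanni and Marzocchi \cite{DM}, and monotone difference quotients
are a familiar device in that subject. Estimating $\beta(y)$ by testing with
monotone functions of $y$ is the method of Brezis and Strauss \cite{BS}. The two
interpolants in time belong to Rothe's method, and the recovery of strong
convergence from monotonicity is standard as well, see \cite{Lions,Roubicek}. The
energy inequality, the test functions in the Lipschitz estimates and the final
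comparison of costs follow \cite{BM}.

The state equation can also be approached through the abstract theory of
gradient flows \cite{Brezis} and of their implicit Euler approximation
\cite{NSV}. One then still has to identify the subdifferential of $\E$, which is
the content of Lemma~\ref{le:step}, and to handle weakly convergent controls. We
do not use that theory. For related control problems see \cite{PS} on abstract
gradient flows and \cite{BM2} on optimality conditions and numerical results in
the anisotropic case. Minimizing movements for an anisotropic Allen--Cahn equation
with a mobility are treated in \cite{LSU}.

Section~\ref{sec:state} deals with the state equation, first in discrete and then
in continuous time. Section~\ref{sec:control} deals with the optimal controls.

\section{The time-discrete and the time-continuous state equation}\label{sec:state}

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the scalar product and norm of
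$L^2(\Omega)$, and add the subscript $Q$ for those of $L^2(Q)$. States are
compared in the norm
\[
  \norm{e}_X^2\coloneqq\sup_{t\in[0,T]}\norm{e(t)}^2+\int_0^T\norm{e}_V^2 .
\]
Besides the direct method, the Sobolev chain rule and Gronwall's inequality, we
use three textbook facts.
\begin{itemize}
\item The embedding $H^1\hookrightarrow L^2$ is compact on bounded domains with
the cone property, in particular on $\Omega$ and on $Q$ (Rellich's theorem, see
\cite{AF}). By duality, $H\hookrightarrow V'$ is compact.
\item A bounded sequence in $L^2(Q)$ that converges almost everywhere converges
weakly to the same limit \cite[Ch.~1, Lemma~1.3]{Lions}.
\item Each $e\in L^2(0,T;V)\cap H^1(0,T;V')$ belongs to $C([0,T];H)$, and
$\norm{e(t)}^2-\norm{e(0)}^2=2\int_0^t\langle\partial_te,e\rangle$, see
\cite[Ch.~7]{Roubicek}.
\end{itemize}
Assumptions~\ref{assu} imply that $A$ is convex and that
\begin{equation}\label{eq:A}
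  A'(p)^Tp\ge0,\qquad
  \tfrac12C_A|p|^2\le A(p)-A(0)\le\tfrac12\overline C_A|p|^2 .
\end{equation}
They also give, for $y,z\in V$, $e=y-z$ and $0<a\le C_A$,
\begin{equation}\label{eq:mono}
  \int_\Omega(A'(\nabla y)-A'(\nabla z))^T\nabla e+(\psi'(y)-\psi'(z))e
  \ge a\norm{e}_V^2-\kappa\norm{e}^2,\qquad\kappa\coloneqq C_\psi+a .
\end{equation}

Take a grid $0=t_0<\dots<t_N=T$ with $I_j\coloneqq(t_{j-1},t_j]$,
$\tau_j\coloneqq t_j-t_{j-1}$ and $\tau\coloneqq\max_j\tau_j$. The letter $\tau$
also labels the grid, and $\tau\to0$ refers to an arbitrary sequence of grids whose
mesh sizes are below $1/C_\psi$ and tend to zero. Let $U_\tau\subset L^2(Q)$ be the
closed subspace of functions $u_\tau$ with a constant value $u_j\in H$ on each
$I_j$, and let $P_\tau$ be the orthogonal projection onto $U_\tau$. Then
$P_\tau u\to u$ in $L^2(Q)$ as $\tau\to0$; this is clear for $u\in C([0,T];H)$ and
follows in general by density.

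A discrete state $y_\tau$ has the value $y_0$ at $t=0$ and values $y_j\in V$ on
$I_j$. With $v_j\coloneqq(y_j-y_{j-1})/\tau_j$, the scheme reads
\begin{equation}\label{eq:scheme}
  (v_j,\eta)+(A'(\nabla y_j),\nabla\eta)+\int_\Omega\psi'(y_j)\eta=(u_j,\eta)
  \qquad\forall\eta\in V,\quad j=1,\dots,N .
\end{equation}
We denote by $\hat y_\tau$ the piecewise affine interpolant of $y_0,\dots,y_N$, so
that $\partial_t\hat y_\tau=v_j$ on $I_j$. We begin with a single time step.

\begin{lemma}\label{le:step}
Let Assumptions~\ref{assu} hold, and let $\mu>0$ and $g\in H$. Then there is
$y\in V$ with $\norm{\beta(y)}\le\norm{g-\mu y}$ and
\begin{equation}\label{eq:step}
  (A'(\nabla y),\nabla\eta)+(\beta(y),\eta)=(g-\mu y,\eta)\qquad\forall\eta\in V .
\end{equation}
\end{lemma}

\begin{proof}
The integrand
\[
  F(x,s,p)\coloneqq A(p)+\psi(s)+\tfrac12(C_\psi+\mu)s^2-g(x)s
\]
is convex and $C^1$ in $(s,p)$. It is bounded from below by
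$\frac12C_A|p|^2+\frac14\mu s^2-g(x)^2/\mu-C$ for some constant $C$. Write
$F[\eta]\coloneqq F(\cdot,\eta,\nabla\eta)$. The functional
$\eta\mapsto\int_\Omega F[\eta]$ is convex, coercive and, by Fatou's lemma, lower
semicontinuous on $V$. It is finite on $V_b\coloneqq V\cap L^\infty(\Omega)$. Hence
it has a minimizer $y\in V$. Put $f\coloneqq g-\mu y$.

Let $\eta\in V_b$. By minimality, the quotients
$(F[y+\theta(\eta-y)]-F[y])/\theta$, $0<\theta\le1$, have nonnegative integrals.
The quotient for $\theta=1$ is integrable, and by convexity they decrease pointwise
as $\theta\searrow0$ to
\[
  D(\eta)\coloneqq A'(\nabla y)^T\nabla(\eta-y)+(\beta(y)-f)(\eta-y).
\]
By monotone convergence, $D(\eta)\in L^1(\Omega)$ and $\int_\Omega D(\eta)\ge0$. In
particular $\beta(y)-f=D(1)-D(0)$ is integrable. The linear form
\[
  \ell(\eta)\coloneqq\int_\Omega D(\eta)-D(0)
  =\int_\Omega A'(\nabla y)^T\nabla\eta+(\beta(y)-f)\eta
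\]
is bounded from below on the vector space $V_b$ by $-\int_\Omega D(0)$. Therefore
$\ell=0$ on $V_b$.

For $k>0$ let $h\coloneqq\max\{-k,\min\{\beta,k\}\}$ and
$h_\varepsilon(s)\coloneqq\varepsilon^{-1}\int_s^{s+\varepsilon}h$. Then
$h_\varepsilon\in C^1(\R)$, $|h_\varepsilon|\le k$ and
$0\le h_\varepsilon'\le2k/\varepsilon$. Thus $h_\varepsilon(y)\in V_b$, and by
\eqref{eq:A}
\[
  \int_\Omega(\beta(y)-f)h_\varepsilon(y)
  =-\int_\Omega h_\varepsilon'(y)A'(\nabla y)^T\nabla y\le0 .
\]
Dominated convergence as $\varepsilon\to0$ and the inequality $h^2\le\beta h$ give
$\norm{h(y)}^2\le(f,h(y))$, so $\norm{h(y)}\le\norm{f}$. Letting $k\to\infty$ yields
$\norm{\beta(y)}\le\norm{f}$. Both sides of \eqref{eq:step} are now continuous in
$\eta\in V$, and they agree on the dense subspace $V_b$.
\end{proof}

\begin{theorem}\label{th:disc}
Let Assumptions~\ref{assu} hold and let $\tau<1/C_\psi$.
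\begin{enumerate}
\item[(i)] For every $u_\tau\in U_\tau$ the scheme \eqref{eq:scheme} has exactly one
solution $y_\tau=S_\tau(u_\tau)$. If $\norm{u_\tau}_Q\le R$, then
\begin{equation}\label{eq:bound}
  \norm{\partial_t\hat y_\tau}_Q+\norm{y_\tau}_{L^\infty(0,T;V)}
  +\norm{\psi'(y_\tau)}_Q\le M,
\end{equation}
where $M$ depends only on $R,A,\psi,C_\psi,y_0,\Omega$ and $T$.
\item[(ii)] If $\tau\le\bar\tau<1/C_\psi$, then solutions $y_\tau,z_\tau$ for the data
$(y_0,u_\tau)$ and $(z_0,\tilde u_\tau)$ satisfy
\begin{equation}\label{eq:lip}
  \norm{y_\tau-z_\tau}_X\le
  L\bigl(\norm{y_0-z_0}+\norm{u_\tau-\tilde u_\tau}_{L^2(0,T;V')}\bigr),
\end{equation}
where $L$ depends only on $C_A,C_\psi,T$ and $\bar\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence and bounds.} Apply Lemma~\ref{le:step} successively with
$\mu=1/\tau_j-C_\psi$ and $g=u_j+y_{j-1}/\tau_j$. Since
$g-\mu y_j=u_j-v_j+C_\psi y_j$, this gives a solution of \eqref{eq:scheme} with
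\begin{equation}\label{eq:psi}
  \norm{\psi'(y_j)}\le\norm{u_j}+\norm{v_j}+2C_\psi\norm{y_j}.
\end{equation}
Test \eqref{eq:scheme} with $y_j-y_{j-1}$. The convexity of $A$ and the inequality
$\psi(s)-\psi(r)\le\psi'(s)(s-r)+\frac12C_\psi(s-r)^2$, which follows from the
monotonicity of $\beta$, yield
\begin{equation}\label{eq:energy}
  \E(y_j)+\tau_j\bigl(1-\tfrac12C_\psi\tau_j\bigr)\norm{v_j}^2
  \le\E(y_{j-1})+\tau_j(u_j,v_j).
\end{equation}
Using $C_\psi\tau_j<1$ and $(u_j,v_j)\le\norm{u_j}^2+\frac14\norm{v_j}^2$ and summing,
we obtain
\[
  \E(y_j)+\tfrac14\sum_{i\le j}\tau_i\norm{v_i}^2\le\E(y_0)+R^2 .
\]
By \eqref{eq:A} and the lower bound on $\psi$, this bounds $\norm{\nabla y_j}$ and
$\norm{\partial_t\hat y_\tau}_Q$. Together with
$\norm{y_j}\le\norm{y_0}+\sqrt T\norm{\partial_t\hat y_\tau}_Q$ and \eqref{eq:psi}, it
gives \eqref{eq:bound}.

\emph{Lipschitz continuity and uniqueness.} Fix $a\in(0,C_A]$ so small that
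$\kappa=C_\psi+a$ satisfies $\kappa\bar\tau<1$. For any two solutions put
\[
  e_j\coloneqq y_j-z_j,\quad w_j\coloneqq u_j-\tilde u_j,\quad
  \rho_j\coloneqq1-\kappa\tau_j\in(0,1),\quad
  Z_j\coloneqq\norm{e_j}^2+a\tau_j\norm{e_j}_V^2 .
\]
Test the difference of the two schemes with $\tau_je_j$. By \eqref{eq:mono} and the
Cauchy--Schwarz inequality,
\begin{align*}
  \rho_jZ_j\le\rho_j\norm{e_j}^2+a\tau_j\norm{e_j}_V^2
  &\le(e_{j-1},e_j)+\tau_j(w_j,e_j)\\
  &\le\bigl(\norm{e_{j-1}}^2+a^{-1}\tau_j\norm{w_j}_{V'}^2\bigr)^{1/2}Z_j^{1/2}.
\end{align*}
Hence $G_j\coloneqq\norm{e_j}^2+a\sum_{1\le i\le j}\tau_i\norm{e_i}_V^2$ satisfies
$G_j\le\rho_j^{-2}(G_{j-1}+a^{-1}\tau_j\norm{w_j}_{V'}^2)$. Since
$\rho_j^{-1}=1+\kappa\tau_j/\rho_j\le\exp(\kappa\tau_j/(1-\kappa\bar\tau))$, iteration
gives
\[
  G_j\le\exp\Bigl(\frac{2\kappa T}{1-\kappa\bar\tau}\Bigr)
  \Bigl(\norm{e_0}^2+a^{-1}\sum_{i=1}^N\tau_i\norm{w_i}_{V'}^2\Bigr).
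\]
This proves \eqref{eq:lip}, and the choice $\bar\tau=\tau$ gives uniqueness.
\end{proof}

The next theorem contains the only passage to the limit in the nonlinear equation.

\begin{theorem}\label{th:cont}
Let Assumptions~\ref{assu} hold.
\begin{enumerate}
\item[(i)] For every $u\in L^2(Q)$ there is exactly one solution $y=S(u)$ of
\eqref{eq:state} with $y(0)=y_0$. If $\norm{u}_Q\le R$, then, with $M$ from
\eqref{eq:bound},
\[
  \norm{\partial_ty}_Q+\norm{y}_{L^\infty(0,T;V)}+\norm{\psi'(y)}_Q\le M .
\]
\item[(ii)] Solutions $y,z$ for the data $(y_0,u)$ and $(z_0,\tilde u)$ satisfy
\[
  \norm{y-z}_X\le L\bigl(\norm{y_0-z_0}+\norm{u-\tilde u}_{L^2(0,T;V')}\bigr),
\]
where $L$ depends only on $C_A,C_\psi$ and $T$.
\item[(iii)] If $\tau\to0$ and $u_\tau\in U_\tau$ converges weakly to $u$ in $L^2(Q)$,
then $y_\tau=S_\tau(u_\tau)$ and $y=S(u)$ satisfy
\begin{equation}\label{eq:conv}
\begin{gathered}
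  \norm{y_\tau-y}_X\to0,\qquad
  y_\tau\overset{*}{\wto}y\ \text{ in }L^\infty(0,T;V),\\
  \partial_t\hat y_\tau\wto\partial_ty\quad\text{and}\quad
  \psi'(y_\tau)\wto\psi'(y)\ \text{ in }L^2(Q).
\end{gathered}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lipschitz continuity and uniqueness.} For any two solutions let
$e\coloneqq y-z$, and test the difference of their equations with $e\,1_{(0,t)}$. By
\eqref{eq:mono} with $a=C_A$ and Young's inequality,
$G(t)\coloneqq\norm{e(t)}^2+a\int_0^t\norm{e}_V^2$ satisfies
\[
  G(t)\le\norm{e(0)}^2+a^{-1}\norm{u-\tilde u}_{L^2(0,T;V')}^2+2\kappa\int_0^tG .
\]
Gronwall's inequality gives (ii) and uniqueness.

\emph{Convergence and existence.} Let $u_\tau\wto u$ as in (iii), with
$\norm{u_\tau}_Q\le R$. By \eqref{eq:bound}, the functions $\hat y_\tau$ are bounded in
$H^1(Q)$, and
\begin{equation}\label{eq:gap}
  \sup_{t\in[0,T]}\norm{y_\tau(t)-\hat y_\tau(t)}
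  \le\max_j\tau_j\norm{v_j}\le M\sqrt\tau .
\end{equation}
By Rellich's theorem, a subsequence of $\hat y_\tau$ converges to some $y$ weakly in
$H^1(Q)$ and strongly in $L^2(Q)$. By \eqref{eq:gap}, also $y_\tau\to y$ in $L^2(Q)$.

Put $g_\tau\coloneqq u_\tau-\partial_t\hat y_\tau-\psi'(y_\tau)$, so that
$\norm{g_\tau}_Q\le R+M$. Integrating \eqref{eq:scheme} in time gives
\begin{equation}\label{eq:int}
  (A'(\nabla y_\tau),\nabla\eta)_Q=(g_\tau,\eta)_Q\qquad\forall\eta\in L^2(0,T;V).
\end{equation}
Let $\tau,\sigma$ be two grids of the subsequence. Strong monotonicity and
\eqref{eq:int} give the first of the following inequalities. The second holds for
all $t$ because $\hat y_\tau(0)=\hat y_\sigma(0)$:
\begin{align*}
  C_A\norm{\nabla(y_\tau-y_\sigma)}_Q^2
  &\le(g_\tau-g_\sigma,y_\tau-y_\sigma)_Q\le2(R+M)\norm{y_\tau-y_\sigma}_Q,\\
  \norm{\hat y_\tau(t)-\hat y_\sigma(t)}^2
  &=2\int_0^t(\partial_t\hat y_\tau-\partial_t\hat y_\sigma,\hat y_\tau-\hat y_\sigma)
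  \le4M\norm{\hat y_\tau-\hat y_\sigma}_Q .
\end{align*}
The right-hand sides tend to zero. Hence $y_\tau\to y$ in $L^2(0,T;V)$ and
$\hat y_\tau\to y$ in $C([0,T];H)$. Thus $y(0)=y_0$ and, by \eqref{eq:gap},
$\norm{y_\tau-y}_X\to0$. The weak-$*$ convergence in \eqref{eq:conv} then follows from
\eqref{eq:bound}.

Along a further subsequence, $y_\tau$ and $\nabla y_\tau$ converge almost everywhere.
The functions $\psi'(y_\tau)$ and $A'(\nabla y_\tau)$ are bounded in $L^2(Q)$, so they
converge weakly to $\psi'(y)$ and $A'(\nabla y)$. The limit of \eqref{eq:int} is
therefore \eqref{eq:state}, and \eqref{eq:bound} passes to $y$ by lower
semicontinuity.

Choosing $u_\tau=P_\tau u$, for which $\norm{u_\tau}_Q\le\norm{u}_Q$, proves (i). In
(iii), the argument applies to every subsequence and always leads to the limit
$S(u)$, so the whole sequence converges.
\end{proof}

\begin{remark}
The derivation of \eqref{eq:energy} applies to every solution of \eqref{eq:scheme},
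whatever the step size. For $u_\tau=0$ and $\tau\le2/C_\psi$ it gives
$\E(y_j)\le\E(y_{j-1})$, which is the energy stability shown in \cite{BM}.
\end{remark}

\section{Existence and convergence of optimal controls}\label{sec:control}

Define the reduced costs
\[
  \J(u)\coloneqq J(S(u),u)\ \text{ on }L^2(Q),\qquad
  \J_\tau(u_\tau)\coloneqq J(S_\tau(u_\tau),u_\tau)\ \text{ on }U_\tau .
\]
Problem \eqref{eq:cost}--\eqref{eq:state} is the minimization of $\J$. Its time
discretization is the minimization of $\J_\tau$, that is, of
$\frac12\norm{y_N-y_\Omega}^2+\frac\lambda2\sum_j\tau_j\norm{u_j}^2$ subject to
\eqref{eq:scheme}.

\begin{theorem}\label{th:dcontrol}
Let Assumptions~\ref{assu} hold, and let $y_\Omega\in H$, $\lambda>0$ and
$\tau<1/C_\psi$. Then $\J_\tau$ has a global minimizer in $U_\tau$.
\end{theorem}

\begin{proof}
A minimizing sequence is bounded because $\lambda>0$, so a subsequence converges
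weakly to some $u_\tau\in U_\tau$. Each of its $N$ components converges weakly in $H$
and therefore strongly in $V'$. By \eqref{eq:lip} with $\bar\tau=\tau$, the states
converge to $S_\tau(u_\tau)$ in $\norm{\cdot}_X$. The tracking term thus converges, and
the control cost is weakly lower semicontinuous. Hence $u_\tau$ is a minimizer.
\end{proof}

We can now prove the main result. Its two assertions follow from the same chain of
inequalities.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{assu} hold, and let $y_\Omega\in H$ and $\lambda>0$. Then problem
\eqref{eq:cost}--\eqref{eq:state} has a global solution. Moreover, let $u_\tau$ be
global minimizers of $\J_\tau$ for a sequence of grids with $\tau\to0$. Then a
subsequence converges strongly in $L^2(Q)$ to a global minimizer $u$ of $\J$, and along
it $S_\tau(u_\tau)$ converges to $S(u)$ in the sense of \eqref{eq:conv}.
\end{theorem}

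\begin{proof}
Discrete minimizers exist by Theorem~\ref{th:dcontrol}, so it suffices to prove the
second assertion. For every $w\in L^2(Q)$ we have $P_\tau w\to w$, and
Theorem~\ref{th:cont}(iii) gives $\J_\tau(P_\tau w)\to\J(w)$. In particular
$\frac\lambda2\norm{u_\tau}_Q^2\le\J_\tau(0)$ is bounded, and a subsequence satisfies
$u_\tau\wto u$ in $L^2(Q)$. By Theorem~\ref{th:cont}(iii), the states converge as in
\eqref{eq:conv}, and so the tracking terms converge. For every $w\in L^2(Q)$ it follows
that
\[
  \J(u)\le\liminf_{\tau\to0}\J_\tau(u_\tau)\le\limsup_{\tau\to0}\J_\tau(u_\tau)
  \le\lim_{\tau\to0}\J_\tau(P_\tau w)=\J(w).
\]
Thus $u$ is a global minimizer. The choice $w=u$ shows $\J_\tau(u_\tau)\to\J(u)$.
Subtracting the tracking terms leaves $\norm{u_\tau}_Q\to\norm{u}_Q$, which together with
weak convergence gives $u_\tau\to u$ in $L^2(Q)$.
\end{proof}

\begin{remark}
The two proofs use only that the tracking terms are nonnegative and converge whenever
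the states converge in $\norm{\cdot}_X$. Both theorems therefore also hold for the
tracking terms $\frac12\norm{y-y_Q}_Q^2$ and $\frac12\norm{y_\tau-y_{Q,\tau}}_Q^2$,
provided that $y_{Q,\tau}\to y_Q$ in $L^2(Q)$.
\end{remark}

\end{document}
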